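# A Short Convergence Proof for Inertial Algorithms for Nonmonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen, Manh and Dinh proved that their inertial halfspace projection algorithm converges to a solution of a variational inequality on a closed convex subset of $\mathbb{R}^n$ whenever the cost mapping is continuous on $\mathbb{R}^n$ and the Minty problem is solvable. We give a short proof of this theorem, for the same algorithm and under the same assumptions, using only elementary properties of the metric projection. The linesearch returns only finitely many step sizes near a point that is not a solution, so the limit of the iterates can be identified with the step size held fixed. The proof also covers their second linesearch and, for Lipschitz mappings, their fixed step size.

2020 *Mathematics Subject Classification.* 47J20, 49J40, 90C33.

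*Key words and phrases.* variational inequality, Minty solution, inertial algorithm, linesearch.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of the Euclidean space $\mathbb{R}^n$ and $F\colon\mathbb{R}^n\to\mathbb{R}^n$ is continuous. The variational inequality problem $\mathrm{VIP}(C,F)$ and the associated Minty problem have the solution sets

$$S=\{x\in C:\langle F(x),c-x\rangle\ge 0,\ \forall\,c\in C\},\qquad S_M=\{x\in C:\langle F(c),c-x\rangle\ge 0,\ \forall\,c\in C\}.$$

No monotonicity of $F$ is assumed.

The usual analysis of projection methods controls the distance from the iterates to points of $S_M$, but places the cluster points only in $S$. When the two sets differ, this does not give convergence of the whole sequence. Ye and He [11] obtained convergence under the assumption $S_M\ne\emptyset$ by storing a separating halfspace at each iteration and projecting onto the intersection of $C$ with all stored halfspaces. Burachik and Díaz Millán [1] gave a related method for multivalued mappings. Ye [10] replaced the growing intersection of halfspaces by the single stored halfspace farthest from the current point. Tuyen, Manh and Dinh [9] combined this rule with an inertial step and an inner-product linesearch. Their main result [9, Theorem 3.4] states that the resulting sequence converges to a point of $S$ if $F$ is continuous and $S_M\neq\emptyset$.

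Most of the proof in [9] is spent on the linesearch and on showing that cluster points are solutions. Termination of the linesearch is proved separately for feasible and infeasible points. An error bound from [3] and an estimate of the depth of each cut then show that a residual, which depends on the step size, tends to zero. This residual is compared with the residual at step size one by means of two monotonicity properties of projection arcs. The comparison splits into two cases, according to whether the step sizes stay away from zero or vanish, and the second case needs a further analysis of the last rejected trial point. The same two cases appear in [1, Theorem 4.10].

The proof below needs no error bound, no comparison of residuals and neither case distinction. One short lemma shows both that the linesearch terminates and that its length is bounded near every point outside $S$. We prove convergence of the iterates *before* identifying their limit $x^*$. If $x^*\notin S$, some step size $\alpha$ must then be used infinitely often. For $z=P_C(x^*-\alpha F(x^*))$, the inequalities defining the halfspace and the linesearch become, in the limit,

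$$\|x^*-z\|^2\le\alpha\langle F(x^*)-F(z),x^*-z\rangle\le\delta\|x^*-z\|^2,$$

where $\delta<1$. Hence $x^*=z$, which means that $x^*\in S$.

Several ingredients are known. The convergence of the iterates is a quasi-Fejér argument (see [2]) relative to the intersection of all the halfspaces. This idea is found in [11] and [9], and we only condense it and move it to the front. Halfspaces of the form used here occur in Solodov and Tseng [7], and the limit taken in our lemma is of the kind used to prove termination of backtracking in Tseng [8]. Uniform behaviour of a step size rule near a nonsolution is a classical theme in optimization (see Polak [6]), and passing to the limit in the cuts goes back to Kelley [4]. Our contribution is to combine these ideas so that the residual analysis of [9] becomes unnecessary.

Section 2 recalls the facts about projections that we use. Section 3 states the algorithms and proves their convergence.

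## 2. Preliminaries

For a nonempty closed convex set $K\subset\mathbb{R}^n$, let $P_K(u)$ be the point of $K$ nearest to $u$, and let $d(u,K)=\|u-P_K(u)\|$. The following textbook facts are the only results that we quote.

**Lemma 2.1.** [12] *The mapping $P_K$ is continuous, and for every $u\in\mathbb{R}^n$:*

(a) *$v=P_K(u)$ if and only if $v\in K$ and $\langle u-v,p-v\rangle\le0$ for all $p\in K$;*

(b) *$\|P_K(u)-p\|^2+\|u-P_K(u)\|^2\le\|u-p\|^2$ for all $p\in K$.*

Let $x\in\mathbb{R}^n$, $\alpha>0$ and $y=P_C(x-\alpha F(x))$. Part (a) gives

$$\langle x-y-\alpha F(x),c-y\rangle\le0,\quad\forall\,c\in C,\tag{2.1}$$

and

$$y=x\iff x\in S.\tag{2.2}$$

## 3. Inertial algorithms for VIPs

We first recall Algorithm 1 of [9]. We abbreviate its trial steps by $\alpha_m$ and number the iterations from $k=1$, since $x^0$ and $x^1$ are given.

**Algorithm 1.**

*Initialization.* Fix $\theta\in[0,1)$, $\eta>0$, $\lambda,\delta\in(0,1)$, a summable sequence of positive numbers $\{\mu_k\}$, and $x^0,x^1\in C$. For $m=0,1,2,\ldots$ write

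$$\alpha_m:=\eta^2\lambda^{2m},\qquad y_m(w):=P_C(w-\alpha_mF(w)).$$

*Iteration $k$* ($k=1,2,\ldots$).

*Step 1.* Pick $\theta_k\in[0,\theta]$ with $\theta_k\|x^k-x^{k-1}\|\le\mu_k$, and put $w^k:=x^k+\theta_k(x^k-x^{k-1})$.

*Step 2.* Let $m_k$ be the least $m\ge0$ for which $w=w^k$ satisfies

$$\alpha_m\langle F(w)-F(y_m(w)),w-y_m(w)\rangle\le\delta\|w-y_m(w)\|^2.\tag{3.1}$$

Put $\lambda_k:=\alpha_{m_k}$ and $z^k:=y_{m_k}(w^k)$.

*Step 3.* Define

$$t_k(x):=\langle w^k-z^k-\lambda_k(F(w^k)-F(z^k)),x-z^k\rangle,\qquad T_k:=\{x\in\mathbb{R}^n:t_k(x)\le0\}.$$

Among $T_1,\ldots,T_k$, let $\widehat T_k$ be one that is farthest from $w^k$, and put $x^{k+1}:=P_{\widehat T_k}(w^k)$.

*Remark* 3.1. Each $T_k$ is closed and convex and contains $z^k$, so the projection in Step 3 exists. Step 1 gives $\|w^k-x^k\|\le\mu_k$. By the choice of $\widehat T_k$, it follows that

$$d(x^k,T_j)\le\mu_k+d(w^k,T_j)\le\mu_k+\|w^k-x^{k+1}\|,\quad 1\le j\le k.\tag{3.2}$$

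If $w\in S$, then (3.1) holds with $m=0$ by (2.2). The next lemma handles all other points. In particular, Step 2 always terminates.

**Lemma 3.2.** *Let $F$ be continuous on $\mathbb{R}^n$ and let $x\in\mathbb{R}^n\setminus S$. Then there is an integer $m\ge0$ such that every $w$ in some neighbourhood of $x$ satisfies*

$$\alpha_m\|F(w)-F(y_m(w))\|\le\delta\|w-y_m(w)\|,\tag{3.3}$$

*and hence, by the Cauchy–Schwarz inequality, also* (3.1).

*Proof.* Both sides of (3.3) are continuous in $w$, so it suffices to find $m$ for which the inequality is strict at $w=x$. Suppose there is none. Writing $y_m=y_m(x)$, we then have

$$\delta\|x-y_m\|\le\alpha_m\|F(x)-F(y_m)\|\quad\text{for all }m.\tag{3.4}$$

Since $\alpha_m\to0$, we have $y_m\to P_C(x)$, so $\{F(y_m)\}$ is bounded. By (3.4), $y_m\to x$. Thus $x\in C$ and $F(y_m)\to F(x)$, and a second use of (3.4) gives $(x-y_m)/\alpha_m\to0$. By (2.1),

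$$\langle F(x),c-y_m\rangle\ge\Big\langle\frac{x-y_m}{\alpha_m},c-y_m\Big\rangle,\quad\forall\,c\in C.$$

Letting $m\to\infty$ yields $x\in S$, a contradiction. □

We now prove [9, Theorem 3.4].

**Theorem 3.3.** *If $F$ is continuous on $\mathbb{R}^n$ and $S_M\ne\emptyset$, then every sequence $\{x^k\}$ generated by Algorithm 1 converges to a point of $S$.*

*Proof.* **Step (i).** *The sequence converges to a point of $\Omega:=\bigcap_{k\ge1}T_k$.*

For $p\in S_M$, we have

$$t_k(p)=\langle w^k-z^k-\lambda_kF(w^k),p-z^k\rangle+\lambda_k\langle F(z^k),p-z^k\rangle\le0.$$

Indeed, the first term is nonpositive by (2.1), and the second because $z^k\in C$ and $p\in S_M$. So $\Omega\ne\emptyset$.

Now let $p$ be any point of $\Omega$. Lemma 2.1(b) gives

$$\|x^{k+1}-p\|^2+\|w^k-x^{k+1}\|^2\le\|w^k-p\|^2\le(\|x^k-p\|+\mu_k)^2.\tag{3.5}$$

Hence $\|x^k-p\|+\sum_{i\ge k}\mu_i$ is nonincreasing in $k$, and so $\|x^k-p\|$ converges. Returning to (3.5), we get $\|w^k-x^{k+1}\|\to0$. The sequence $\{x^k\}$ is bounded, so it has a cluster point $x^*$. By (3.2), $d(x^*,T_j)=0$ for every $j$, that is, $x^*\in\Omega$. We may therefore take $p=x^*$. Then $\|x^k-x^*\|$ converges and has a subsequence tending to zero. Thus $x^k\to x^*$, and also $w^k\to x^*$.

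**Step (ii).** *The limit belongs to $S$.*

Suppose that $x^*\notin S$. Since $w^k\to x^*$, Lemma 3.2 shows that $\{m_k\}$ is bounded. So there is an $m$ such that $m_k=m$ for infinitely many $k$. Along these indices, $z^k\to z:=y_m(x^*)$. Passing to the limit along them in $t_k(x^*)\le0$ and in (3.1) at $w=w^k$, we obtain

$$\|x^*-z\|^2\le\alpha_m\langle F(x^*)-F(z),x^*-z\rangle\le\delta\|x^*-z\|^2.$$

As $\delta<1$, this forces $z=x^*$. Then $x^*\in S$ by (2.2), a contradiction. □

The other two convergence results of [9], Theorems 3.5 and 3.7 there, concern the following variants.

**Algorithm 2.** Run Algorithm 1 with $\alpha_m:=\eta\lambda^m$ and with the test (3.3) in place of (3.1).

**Theorem 3.4.** *If $F$ is continuous on $\mathbb{R}^n$ and $S_M\ne\emptyset$, then every sequence $\{x^k\}$ generated by Algorithm 2 converges to a point of $S$.*

*Proof.* The test (3.3) holds with $m=0$ at points of $S$. Lemma 3.2 covers it at all other points, since its proof uses only that $\alpha_m>0$ and $\alpha_m\to0$. Every accepted step also satisfies (3.1). Hence the proof of Theorem 3.3 applies word for word. □

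**Algorithm 3.** For an $L$-Lipschitz mapping $F$, with $L>0$, fix $\alpha\in(0,1/L)$. Run Algorithm 1 with Step 2 replaced by $\lambda_k:=\alpha$ and $z^k:=P_C(w^k-\alpha F(w^k))$.

**Theorem 3.5.** *If $F$ is $L$-Lipschitz on $\mathbb{R}^n$ and $S_M\ne\emptyset$, then every sequence $\{x^k\}$ generated by Algorithm 3 converges to a point of $S$.*

*Proof.* Take $\eta=\alpha$ and $\delta=\alpha L$ in Algorithm 2. Then (3.3) always holds with $m=0$, so the two algorithms coincide. □

*Remark* 3.6. The assumption $S_M\ne\emptyset$ was used only to show that $\Omega\ne\emptyset$. Conversely, if $\{x^k\}$ converges, then $\|w^k-x^{k+1}\|\to0$, and (3.2) puts the limit in $\Omega$. Thus, for any continuous $F$, a sequence generated by Algorithm 1 or 2 converges if and only if its sets $T_k$ have a common point, and in that case its limit solves $\mathrm{VIP}(C,F)$.

**Conclusion.** The three convergence theorems of [9] follow, under their original assumptions, from one quasi-Fejér inequality and a local bound on the length of the linesearch outside the solution set. The algorithms are unchanged, and we refer to [9, Section 4] for numerical examples.
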